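# The Bayes Risk of Out-of-sample Classification for Sparse Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension classifies a vertex without processing the whole graph. We determine how accurately this can be done for a latent position graph with $n$ vertices and bounded expected degree. The procedures we allow may choose their in-sample vertices adaptively, learn the latent positions of those vertices exactly, consult a short summary of the entire graph, and follow edges adaptively from a batch of out-of-sample vertices. Their computation is unrestricted. We show that, for every kernel and every latent distribution, the smallest risk attainable at cost $o(n)$ is a Bayes risk on a Poisson branching tree. For positive continuous kernels, generic latent distributions, and all but countably many sparsity levels, this risk is approached by a majority vote among training vertices with isomorphic neighborhoods. In these models belief propagation is therefore optimal among all classifiers that make $o(n)$ queries. We also exhibit a model in which every sublinear procedure has limiting risk $1/2$, although the whole graph permits almost perfect classification.

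## 1 Introduction

In pattern recognition one predicts a label $Y\in\{-1,1\}$ from a feature $X$, given training pairs
$$(X_1,Y_1),\dots,(X_m,Y_m)$$
drawn independently from the law of $(X,Y)$. The benchmark is the Bayes risk $L^*$, which simple rules attain in the limit for every distribution (Devroye et al., 1996).

In a latent position graph (Hoff et al., 2002) the features are hidden. They determine the edge probabilities of a graph, and the labels must be predicted from that graph. When the graph is large, we would also like to classify a vertex after looking at only a small part of it. Algorithm 1 is one of the simplest rules of this kind.

---
**Algorithm 1** Neighborhood classifier

**Input:** access to the rows of an adjacency matrix, labeled training vertices, a vertex $v$, and integers $R,q$.

**Output:** a label for $v$.

*Step 1:* Explore the ball of radius $R$ around $v$ and around each training vertex. Abandon any ball with more than $q$ vertices.

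*Step 2:* Collect the training vertices whose rooted balls are isomorphic to that of $v$.

*Step 3:* Return their majority label. Return $1$ if there is no majority or if the ball of $v$ was abandoned.

---

A more common approach is to embed the graph and classify in the embedding space. Tang, Sussman and Priebe (2013) proved that this can be universally consistent. Tang, Park and Priebe (2013) embedded only a set of in-sample vertices and placed each remaining vertex by least squares. They showed that, when degrees grow faster than logarithmically, the extension approximates the truncated feature map of the kernel. For universal kernels they deduced that its Bayes risk approaches $L^*$. Levin et al. (2021) later obtained limit theorems for such extensions in random dot product graphs. Tang, Park and Priebe closed with two questions. How should the in-sample vertices be selected? How should one use the edges within a batch of out-of-sample vertices?

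These questions are most pressing when degrees are bounded. In that regime $L^*$ is generally out of reach, and different procedures have different limiting risks. The neighborhood of a vertex converges to a branching tree, and the best rule of bounded radius is the posterior on that tree, which belief propagation computes; see Montanari (2015), Kanade et al. (2016), Mossel and Xu (2016), and Baranwal et al. (2023). For two symmetric blocks with side information this rule is globally optimal (Yu and Polyanskiy, 2024). In other block models an exhaustive search does much better (Banks et al., 2016), and belief propagation is only conjectured to be optimal among efficient algorithms (Decelle et al., 2011).

An out-of-sample procedure need not have bounded radius. Once it has read about $\sqrt n$ vertices it begins to find cycles, and the usual comparison with a tree fails. Sublinear clustering algorithms rely on exactly these collisions (Czumaj et al., 2015; Gluch et al., 2021; Kapralov et al., 2026). Query lower bounds beyond $\sqrt n$ have been proved for particular testing problems (Bogdanov et al., 2002; Yoshida, 2011; Chiplunkar et al., 2018). They show that two distributions are indistinguishable, and do not identify the optimal risk when the observations are informative.

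In this paper we identify that risk for every latent position model and for the whole range of sublinear costs. The main theorem says that a sublinear procedure does no better than an observer of the branching tree who is told an arbitrarily small fraction of the latent positions. This bound is attained with uniformly chosen in-sample vertices and batches of size one, which answers both questions as far as the optimal sublinear risk is concerned. We then show that in generic models the revealed positions can be dispensed with, so that Algorithm 1 is asymptotically optimal.

The paper is organized as follows. Section 2 sets out the graph and tree models. Section 3 defines out-of-sample procedures and states the results. Section 4 contains two examples, and Section 5 discusses what remains open. The two longer proofs are in the appendices.

## 2 Framework

Let $\mathcal X$ and $\mathcal Z$ be standard Borel spaces. Let $P$ be the law of a triple $(X,Y,Z)\in\mathcal X\times\{-1,1\}\times\mathcal Z$, and let $F$ be the law of $X$. We call $X$ the latent position, $Y$ the label, and $Z$ the covariate. The covariate is observable, and is constant when there is no side information. Let $\kappa\colon\mathcal X^2\to[0,1]$ be symmetric and measurable, and let $0<c\le n$.

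Draw independent triples $(X_i,Y_i,Z_i)\sim P$ for $i\in[n]$. Given the triples, join each pair $i<j$ independently with probability
$$\rho_n\,\kappa(X_i,X_j),\qquad \rho_n=c/n .$$
Write $\mathbf A$ for the adjacency matrix. A finite $\mathcal X$ gives a stochastic block model, and $\kappa(x,x')=x^Tx'$ gives a random dot product graph. We do not require $\kappa$ to be positive definite. In limit statements, $P$, $\kappa$ and $c$ are fixed as $n\to\infty$.

The associated *branching tree* $\mathcal T$ has a root $o$ whose triple has law $P$. The triples of the children of a vertex at position $x$ form a Poisson process with intensity
$$c\,\kappa(x,x')\,P(dx',dy,dz).$$
For fixed $R$, the balls of radius $R$ around finitely many uniform vertices of the graph, with their triples, converge in total variation to independent copies of the first $R$ generations of $\mathcal T$. This is the standard breadth-first coupling; see Bollobás et al. (2007).

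For $\delta\in[0,1]$, *pin* each vertex of $\mathcal T$ independently with probability $\delta$. The observation $\mathcal O(c,\delta)$ consists of the rooted tree, all covariates, the set of pinned vertices, and the positions of the pinned vertices. So that vertices can be referred to individually, we also give them observed independent uniform tags. Define
$$L(c,\delta)=\tfrac12\Bigl(1-\mathbb E\bigl|\mathbb E[Y_o\mid\mathcal O(c,\delta)]\bigr|\Bigr),\qquad V(c,\delta)=\mathbb E\bigl[\mathbb E[Y_o\mid \mathcal O(c,\delta)]^2\bigr].$$
Thus $L(c,\delta)$ is the Bayes risk for the label of the root. It is nonincreasing in $\delta$, and we put
$$L^+(c)=\lim_{\delta\downarrow0}L(c,\delta)\le L(c,0).$$
This limit is related to robust reconstruction on trees (Janson and Mossel, 2004). The function $V$ is nondecreasing in $c$, because deleting edges independently and keeping the component of the root lowers $c$.

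A subscript $R$ on $\mathcal T,\mathcal O,L$ or $V$ means that only vertices of depth at most $R$ are kept. By martingale convergence, $L_R\to L$ and $V_R\to V$. The depth of a vertex $b$ is $|b|$. We write $\mathbb E_x$ for expectation given $X_o=x$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$, and $\mathcal Kf(x)=\int\kappa(x,x')f(x')F(dx')$.

## 3 Out-of-sample procedures

To *read* vertex $i$ is to obtain $Z_i$ and the $i$-th row of $\mathbf A$.

**Definition 1.** Let $m,s\ge0$ and $k,q\ge1$ be integers. An *out-of-sample procedure* has three stages.

1. A *summary* $\sigma\in\{0,1\}^s$ is computed. It may be any function of $\mathbf A$ and of all the triples.
2. The *in-sample stage* receives $\sigma$ and adaptively reads at most $m$ vertices. It is also told the position and label of each vertex it reads.
3. The *out-of-sample stage* receives $\sigma$, everything seen in the in-sample stage, and a batch of $k$ independent uniform vertices. It adaptively reads at most $kq$ further vertices and predicts the labels of the batch.

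The *risk* is the expected fraction of wrong predictions. The *cost* is $m+(s+k)q$. A sequence of procedures is *sublinear* if its cost is $o(n)$.

A procedure may be randomized, may know $P$, $\kappa$ and $c$, and may use unlimited computation. The summary may depend on the very labels that are later to be predicted. With $s=0$ and $k=1$, sublinear means only that $m+q=o(n)$. A sublinear procedure may thus spend $n/\log\log n$ adaptive queries on a single vertex.

### 3.1 Out-of-sample procedures and Nyström approximation

The Nyström extension of Tang, Park and Priebe (2013) reads $m$ rows, embeds the induced subgraph, and then reads one row for each new vertex. It is the case $s=0$, $k=q=1$.

Suppose instead that the in-sample vertices are selected by the leverage scores of $\mathbf A$, or by any other global criterion. The selected set can be passed as a summary of $\lceil m\log_2(en/m)\rceil$ bits. For bounded $q$ and $k=o(n)$, the procedure is then sublinear whenever $m=o(n)$. An extension that jointly embeds a batch from all of its rows is the case $q=1$, $k>1$. Larger values of $q$ allow snowball sampling and random walks.

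### 3.2 The Bayes risk of sublinear procedures

Our main result compares an arbitrary procedure with the tree. It is proved in Appendix A.

**Theorem 2.** *For every $\delta\in(0,1/4)$ there is an $\epsilon>0$, depending only on $\delta$, with the following property. For all $n$, $c$, $\kappa$ and $P$, every out-of-sample procedure of cost at most $\epsilon n/(1+c)^2$ has risk at least*
$$L(c,\delta)-6\delta .$$

The bound is uniform, so it also applies when the degree grows or the model changes with $n$. For a fixed model it gives the exact optimum.

**Corollary 3.** *Every sublinear sequence of procedures has $\liminf$ risk at least $L^+(c)$. Some sublinear sequence with $s=0$, $k=1$ and uniformly chosen in-sample vertices has risk tending to $L^+(c)$.*

*Proof.* For the lower bound, apply Theorem 2 and let $\delta\downarrow0$.

For the upper bound, fix $\delta$, $R$ and $q$, and take $\lfloor\delta n\rfloor$ uniform in-sample vertices. Explore the ball of radius $R$ around the out-of-sample vertex. If it is a tree with at most $q$ vertices, apply the Bayes rule for $\mathcal O_R(c,\delta)$, treating the in-sample vertices as pinned. By the breadth-first coupling, the limiting risk is at most $L_R(c,\delta)+\Pr[|\mathcal T_R|>q]$. Let $q\to\infty$, then $R\to\infty$, then $\delta\to0$, and take a sufficiently slow diagonal sequence. ∎

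The case in which a constant fraction of the graph has already been embedded is handled by the covariates.

**Corollary 4.** *Suppose that each vertex, independently with probability $\delta_0$, also discloses its position when it is read. For all but countably many $\delta_0$, the optimal limiting risk of sublinear procedures is $L(c,\delta_0)$.*

*Proof.* Include the disclosure in $Z$. By Corollary 3 the optimal risk is the right limit of $L(c,\cdot)$ at $\delta_0$. A monotone function has at most countably many discontinuities. ∎

### 3.3 Classification without in-sample positions

Exact in-sample positions are rarely available. We now show that they are unnecessary, unless the model has a symmetry that neighborhoods cannot break.

Let $\tau$ be a finite rooted tree with a bounded measurable function $g_w\colon\mathcal Z\to\mathbb R$ at each vertex $w$. Give the vertices independent triples with law $P$, and put
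$$t_\tau(x)=\mathbb E\Bigl[\prod_{w}g_w(Z_w)\prod_{ww'\in\tau}\kappa(X_w,X_{w'})\Bigm|X_{\rm root}=x\Bigr].$$
Let $\mathcal A$ be the linear span of all the functions $t_\tau$. Those with every $g_w\equiv1$ span an algebra $\mathcal A_0$ that contains the constants and is closed under $\mathcal K$. This algebra is the analogue of color refinement for kernels; see Grebík and Rocha (2022).

**Definition 5.** Let $\mathcal X$ be a compact metric space and let $\kappa$ be continuous. The model is *asymmetric* if $\kappa(x,\cdot)$ lies in the $L^2(F)$-closure of $\mathcal A$ for every $x\in\operatorname{supp}F$.

The definition does not involve $c$. The next result shows that asymmetry is typical.

**Proposition 6.** *The following models are asymmetric.*

1. *A block model whose blocks have distinct expected degrees.*
2. *A random dot product graph in $\mathbb R^d$ for which $\nu,\Delta\nu,\dots,\Delta^{d-1}\nu$ span $\mathbb R^d$, where $\nu=\mathbb EX$ and $\Delta=\mathbb EXX^T$.*
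3. *For any given continuous $\kappa$, every model whose $F$ lies in a certain dense $G_\delta$ set of probability measures on $\mathcal X$, in the weak topology.*

*Proof.* In case 1, every function on the blocks is a polynomial in $\mathcal K1$. In case 2, $\mathcal K^j1(x)=x^T\Delta^{j-1}\nu$, so $\mathcal A_0$ contains all linear functions.

For case 3, let $U_\eta$ be the set of $F$ for which some finite family $f_1,\dots,f_j\in\mathcal A_0$ satisfies
$$\max_x\min_i\|\kappa(x,\cdot)-f_i\|_\infty<\eta.$$
Each $t_\tau\in\mathcal A_0$ depends continuously on $F$ in the supremum norm, so $U_\eta$ is open.

To see that $U_\eta$ is dense, approximate a given measure by $\sum_iw_i\delta_{x_i}$ with all $w_i>0$. Take enough atoms that every $\kappa(x,\cdot)$ is uniformly within $\eta/4$ of some $\kappa(x_i,\cdot)$. Call two atoms equivalent if their rows in the matrix $(\kappa(x_i,x_j))$ agree. The functions $\kappa(x_i,\cdot)$ of equivalent atoms are uniformly within $\eta/2$ of each other.

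After a small change of the weights, $\mathcal K1$ takes different values on inequivalent atoms. For each class $C$, some polynomial in $\mathcal K1$ then agrees on the atoms with the indicator of $C$. Applying $\mathcal K$ and normalizing, we find that $\mathcal A_0$ contains a weighted average of the $\kappa(x_i,\cdot)$, $i\in C$. The approximating measure therefore lies in $U_\eta$. By Baire's theorem, $\bigcap_jU_{1/j}$ is a dense $G_\delta$ set. ∎

In an asymmetric model, a few pins are worth no more than a few additional edges. The following precise statement is proved in Appendix B.

**Theorem 7.** *Suppose that the model is asymmetric and that $\kappa>0$ everywhere. For $0<c_1<c_2$ there is a constant $C$ such that*
$$V(c,\delta)\le V(c+C\delta,0)+C\delta$$
*whenever $0\le\delta\le1/2$ and $c_1\le c\le c+C\delta\le c_2$.*

Together, Theorems 2 and 7 give the optimality of the neighborhood classifier.

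**Theorem 8.** *Suppose that the model is asymmetric and that $\kappa>0$ everywhere. For all but countably many $c$, every sublinear sequence of procedures has $\liminf$ risk at least $L(c,0)$.*

*Suppose also that there are no covariates. For every $c$ and $\eta>0$ there are $R$ and $q$ such that Algorithm 1, trained on any diverging number of uniform vertices, has $\limsup$ risk at most $L(c,0)+\eta$.*

Algorithm 1 uses no latent positions and no knowledge of $\kappa$ or $F$. With covariates and a known model, the Bayes rule for $\mathcal O_R(c,0)$ plays the same role.

*Proof.* The monotone function $V(\cdot,0)$ is continuous outside a countable set. At a point of continuity, Theorem 7 gives $V(c,\delta)\to V(c,0)$ as $\delta\downarrow0$. Since $\mathcal O(c,0)$ is a function of $\mathcal O(c,\delta)$, the Cauchy–Schwarz inequality gives
$$0\le L(c,0)-L(c,\delta)\le\tfrac12\sqrt{V(c,\delta)-V(c,0)} .$$
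Hence $L^+(c)=L(c,0)$, and Corollary 3 yields the lower bound.

For fixed $R$ and $q$ there are finitely many types of ball. Apply the breadth-first coupling to one and to two uniform vertices. It shows that the frequency of each pair (type, label), in the graph and in the training set, converges in probability to its probability on the tree. The limiting risk of the majority vote is thus at most $L_R(c,0)+\Pr[|\mathcal T_R|>q]$. Choose $R$ and then $q$ large. ∎

## 4 Examples

We give two examples that mark the limits of the results.

The first shows that asymmetry cannot be dropped from Theorem 8. Take two equally likely blocks, a positive kernel that is invariant under exchanging them, and let $Y$ be the block. The shape of the tree is independent of $Y_o$, so $L(c,0)=1/2$. Above the Kesten–Stigum threshold, however, the sum of the pinned labels in a deep generation has a correlation with $Y_o$ that does not vanish with $\delta$. Hence $L^+(c)<1/2$; see Janson and Mossel (2004) and Kanade et al. (2016). Corollary 3 still gives the optimal risk.

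The second example shows that a sublinear procedure can lose all of the information in the graph. Its two halves are estimates of known types, found in Janson and Mossel (2004) and Banks et al. (2016) respectively. Theorem 2 turns the first half into a linear lower bound on cost.

**Proposition 9.** *For every $\eta>0$ there are a block model with a positive definite kernel and a constant $c$ such that the following hold.*

1. *$L^+(c)=1/2$. Consequently any fixed improvement over guessing requires cost $\Omega(n)$.*
2. *Some rule that sees all of $\mathbf A$, and the labels of a diverging number of uniform vertices, has $\limsup$ risk at most $\eta$.*

*Proof.* Let $p\ge256$ be even. Let $F$ be uniform on $[p]$, let $\kappa(x,x')=(1+\mathbf 1\{x=x'\})/2$, and let $c=p^{3/2}$. Let $Y=1$ on half of the blocks and $Y=-1$ on the rest. In the tree every vertex has a Poisson number of children with the same mean $D\le c$. A child copies the position of its parent with probability $\theta=1/(p+1)$, and otherwise has a uniform position. Note that $D\theta^2\le1/16$.

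*Part 1.* Let $Q_x$ be the law of $\mathcal O_R(c,\delta)$ given $X_o=x$, let $\bar Q$ be the average of these laws, and let $f_x=dQ_x/d\bar Q$. Put
$$\Gamma_{xx'}=\int(f_x-1)(f_{x'}-1)\,d\bar Q .$$
By symmetry the diagonal entries have a common value $\chi_R$, and the other entries equal $-\chi_R/(p-1)$.

Consider depth $R+1$. A pinned root contributes at most $\delta p$ to $\chi_{R+1}$. For an unpinned root, the observed subtrees form a Poisson process with intensity $D(\theta Q_x+(1-\theta)\bar Q)$. Let $\lambda_x$ be its density with respect to the Poisson process with intensity $D\bar Q$, and let $\bar\lambda=p^{-1}\sum_x\lambda_x$. Under this reference process,
$$\mathbb E\lambda_x\lambda_{x'}=\exp(D\theta^2\Gamma_{xx'}).$$
With $w=\exp(D\theta^2\chi_R)-1$, it follows that $\operatorname{Var}\lambda_x=w$ and $\operatorname{Var}\bar\lambda\le w/p$. Split according to whether $\bar\lambda\ge1/2$, and use $p^{-1}\sum_x\lambda_x^2\le p\bar\lambda^2$ and Chebyshev's inequality. This gives
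$$\mathbb E\Bigl[\frac{p^{-1}\sum_x(\lambda_x-\bar\lambda)^2}{\bar\lambda}\Bigr]\le2w+\frac p2\Pr[\bar\lambda<\tfrac12]\le4w .$$
Hence $\chi_{R+1}\le\delta p+\chi_R/2$ whenever $\chi_R\le1$. Since $\chi_0\le\delta p$, induction gives $\chi_R\le2\delta p$ for $\delta\le1/(2p)$. As $\mathbb EY=0$, we have $\mathbb E|\mathbb E[Y_o\mid\mathcal O_R]|\le\sqrt{\chi_R}$. Therefore $L(c,\delta)\ge(1-\sqrt{2\delta p})/2$, and Theorem 2 completes part 1.

*Part 2.* Among partitions of $[n]$ into $p$ parts of size at most $n/p+n^{2/3}$, choose one with the most edges inside parts. For a given partition, let $n_{ix}$ count the vertices in part $i$ and block $x$, and put $\omega=pn^{-2}\sum_{i,x}n_{ix}^2$. Given the positions, the number of edges inside parts is a sum of independent Bernoulli variables with mean
$$\frac{cn}{4p}\,(1+\omega+o(1)).$$
By Bernstein's inequality and a union bound over $p^n$ partitions, with probability tending to one all these counts are within $C_0n\sqrt{c\log p/p}$ of their means. Here $C_0$ is an absolute constant.

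With probability tending to one the true partition is admissible and has $\omega=1+o(1)$. The chosen partition then satisfies
$$\frac1n\sum_i\max_xn_{ix}\ge\omega-o(1)\ge1-8C_0\,p^{-1/4}\sqrt{\log p}-o(1).$$
Label each part by the majority of its training vertices. The limiting risk is at most $8C_0p^{-1/4}\sqrt{\log p}$, which is below $\eta$ for large $p$. ∎

## 5 Conclusions

We have shown that the optimal risk of sublinear out-of-sample classification in a sparse latent position graph is the tree risk $L^+(c)$. Selecting the in-sample vertices, classifying in batches, and searching the graph adaptively cannot lower it. For asymmetric models with positive kernels, and outside a countable set of sparsity levels, it is approached by a rule of bounded radius learned from labels alone. This is an unconditional counterpart, for sublinear procedures, of the conjectured optimality of belief propagation. It makes no claim about efficient algorithms that read the whole graph.

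Several questions remain. We have not described the exceptional values of $c$ in Theorem 8, beyond the fact that $V(\cdot,0)$ jumps at each of them. The proof of Theorem 7 uses the positivity of $\kappa$, although Theorem 2 does not. The cost in Definition 1 charges $sq$ for the summary, and we do not know whether $s+q=o(n)$ suffices for the lower bound. Finally, in models such as that of Proposition 9, it would be of interest to find the exact fraction of the graph that must be read.

## Appendix A: Proof of Theorem 2

We build a simulator that runs the procedure while seeing only independent copies of $\mathcal O(c,\delta)$. After Poissonization, exploring the graph differs from exploring a forest only through interactions between pairs of explored vertices. These interactions can be confined to the edges of a sparse auxiliary graph $H$ that is independent of the latent positions. The simulator needs positions only at the endpoints of the edges of $H$, and it can generate $H$ so that all those endpoints are pinned. This yields an exponential bound for large batches, and a union bound then removes the summary. That last device is familiar from lower bounds for computation with advice (Aaronson, 2005; Chung et al., 2020).

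**Lemma 10.** *For every $\delta\in(0,1/4)$ there is a $\gamma\in(0,1)$ with the following property. Put $T=\gamma n/(1+c)^2$. Consider a deterministic procedure with no summary that reads at most $T$ vertices in total and has batch size $K$, where $1\le K\le T$. Let $\mathcal E$ be the event that it makes fewer than $K(L(c,\delta)-5\delta)$ errors. Then*
$$\Pr[\mathcal E]\le9e^{-\delta^2K/2}.$$

*Proof.* Put $M=\lfloor\delta n/(8(1+c))\rfloor$. Since $T\ge1$, we have $n\ge1/\gamma$ and $n/(1+c)\ge\sqrt n$. We can therefore choose $\gamma$, depending only on $\delta$, so that
$$(1+c)T\le M/8,\qquad 3(2+e\sqrt n)\,e^{-\delta M/12}\le e^{-T}.\tag{1}$$
We may assume that no vertex is read twice.

*Step 1: Poissonization.* Let the vertices be the points of a Poisson process with intensity $n\,dt\otimes P$, where $t\in[0,1]$ is an auxiliary time. Join pairs independently with probability $c\kappa/n$.

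We give the vertices names in $[n]$ as the procedure runs, and call a vertex *seen* once it has a name. When a vertex is read, its unseen neighbors receive distinct uniformly random unused names. When the procedure asks to read an unused name, that name is given to the unseen vertex with the smallest time. We call this operation a *draw*. After the in-sample stage, the $K$ names of the batch are sampled one at a time, and each unused one also triggers a draw. The run stops if names or vertices are exhausted.

Conditionally on there being exactly $n$ points, each draw selects a uniform unseen vertex. The names then form part of a uniformly random labeling, so the run has the same law as in the original model.

Let $t$ be the time of the most recently drawn vertex, initially $0$. Condition on the history of the run, including $t$ and the triples of the seen vertices. By the thinning and Markov properties of Poisson processes (Last and Penrose, 2017), the unseen vertices form a Poisson process with intensity
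$$n\,\mathbf 1\{t'>t\}\prod_{a\text{ read}}\Bigl(1-\frac cn\kappa(X_a,x)\Bigr)\,dt'\,P(dx,dy,dz).\tag{2}$$
Edges between two unread vertices retain their original conditional law.

Let $\mathcal G$ be the event that the run is completed with $t\le1/4$ and with at most $M$ seen vertices. On $\mathcal G$, the total mass of (2) is at least $\frac34n(1-cT/n)\ge n/2$. A Poisson variable with mean $\lambda$ has no atom larger than $(2e\lambda)^{-1/2}$ (Barbour et al., 1992). Also, a Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Writing $\Pr'$ for the Poissonized model and conditioning on there being $n$ points, we obtain
$$\Pr[\mathcal E]\le2\Pr{}'[\mathcal E\cap\mathcal G]+e\sqrt n\,\Pr{}'[\mathcal G^c].\tag{3}$$

*Step 2: generating the run from a forest.* Take a supply of independent copies of $\mathcal T$. To *test* two tree vertices $a,b$ is to toss an independent coin that succeeds with probability $c\kappa(X_a,X_b)/n$. Carry out the two operations as follows.

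* **Draw.** Increase $t$ by an exponential variable of rate $n$. Take the root of a new tree as a *candidate*, and test it against every vertex already read. Accept it if no test succeeds. Otherwise discard it and repeat.
* **Read $a$.** First test $a$ against every other seen and unread vertex, and record the successes as edges. Next make each child of $a$ in its tree a candidate, independently with probability $1-t$. Test each such candidate against every vertex read before $a$, and accept it if no test succeeds. The accepted children are the new neighbors of $a$. The edges from $a$ to vertices read earlier are already known.

A draw produces the first point of a process with intensity (2). The children of $a$ have not been examined before $a$ is read. The accepted ones therefore form a Poisson process with intensity
$$(1-t)\,c\,\kappa(X_a,x)\prod_{a'\text{ read before }a}\Bigl(1-\frac cn\kappa(X_{a'},x)\Bigr)P(dx,dy,dz).$$
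This is the intensity of the unseen neighbors of $a$ under (2). By induction, the construction has the law of the Poissonized run.

No pair of candidates is tested twice. Indeed, after a pair has been tested, both members are old candidates and one of them has been read.

*Step 3: the auxiliary graph.* Number the candidates $1,2,\dots$ in order of appearance. Let $H$ be an Erdős–Rényi graph on $[2M]$ with edge probability $c/n$, independent of everything else. Realize the tests as follows. A test of a pair that is not an edge of $H$ fails. A test of an edge $ab$ of $H$ succeeds with probability $\kappa(X_a,X_b)$.

Reveal $H$ gradually. When candidate $j$ appears, reveal its neighbors among $1,\dots,j-1$, and only the *number* of its neighbors among $j+1,\dots,2M$. *Abort* the run if more than $M$ candidates are needed, if $t$ exceeds $1/4$, or if $H$ is known to have more than $\delta M/2$ edges.

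By Chernoff bounds, each of the following events has probability at most $e^{-\delta M/12}$.

* The vertices read have more than $M/2$ children in total. This total is stochastically dominated by a Poisson variable with mean $cT\le M/8$.
* $H$ has more than $\delta M/2$ edges. Its expected number of edges is at most $2M^2c/n\le\delta M/4$.
* The first $M$ exponential increments sum to more than $1/4$. Their expected sum is $M/n\le1/32$.

Suppose that none of these events occurs. At most $T+K\le M/4$ roots are accepted. At most $M/8$ roots are discarded, since each uses a different edge of $H$. At most $M/2$ children become candidates. The run is therefore not aborted, and
$$\Pr{}'[\mathcal G^c]\le\Pr{}'[\text{abort}]\le3e^{-\delta M/12}.\tag{4}$$

*Step 4: placing the edges of $H$ on pinned vertices.* Suppose that candidate $j\le M$ appears and the run has not been aborted. For $i<j$, let $d_i$ be the number of neighbors of $i$ in $\{j,\dots,2M\}$. These numbers are known, and their sum is at most $\delta M/2$. Given the past and the entire forest, the $d_i$ neighbors of $i$ form a uniform subset of $\{j,\dots,2M\}$. The conditional probability $\pi_j$ that $j$ is not isolated in $H$ thus satisfies
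$$\pi_j\le\frac{\sum_{i<j}d_i}{2M-j+1}+\frac{2Mc}{n}\le\frac\delta2+\frac\delta4<\delta .$$
The conditional law of the data to be revealed at $j$ depends only on the part of $H$ already revealed.

Now pin the vertices of the forest independently with probability $\delta$, and generate $H$ from the pins. If candidate $j$ is unpinned, make it isolated. If it is pinned, make it non-isolated with probability $\pi_j/\delta$, and in that case sample its data from their conditional law given non-isolation.

We first look at the pin of a vertex when that vertex becomes a candidate. The pin is then independent of the past and of the shapes and triples of all the trees. So the data revealed at $j$ have the correct conditional law, even given those shapes and triples. The joint law of the run and the labels is unchanged, and every non-isolated candidate is now pinned.

*Step 5: the simulator.* Let $\mathcal T^1,\mathcal T^2,\dots$ be independent trees, of which the simulator sees only the observations $\mathcal O(c,\delta)$. It uses them, in order, for the draws triggered by the batch. For all other draws it uses trees that it generates itself and knows completely.

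The in-sample stage ends before any $\mathcal T^j$ is used, so the simulator can supply the positions and labels to which that stage is entitled. Apart from this, the run needs only tree shapes, covariates, pins, and the positions of non-isolated candidates. All of these are available to the simulator.

If the root of $\mathcal T^j$ is accepted into the batch, the simulator adopts the procedure's prediction for its first occurrence in the batch. Otherwise it predicts $1$. It does this for $j=1,\dots,K$.

Let $r_j$ be the conditional Bayes error for the root of $\mathcal T^j$ given its observation. The $r_j$ are independent and have mean $L(c,\delta)$. Given all the observations and the simulator's own randomness, its $K$ error indicators are independent, with means at least $r_j$. Two applications of Hoeffding's inequality show that it makes at least $K(L(c,\delta)-\delta)$ errors, except with probability $2e^{-\delta^2K/2}$.

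It remains to compare these errors with those of the procedure. Let $K_1$ count the batch names that were already in use when sampled. Let $K_2$ count the pinned roots among $\mathcal T^1,\dots,\mathcal T^K$. If the run is not aborted, the batch uses at least $K-K_1$ trees, and every unpinned root that it uses is accepted. Hence the simulator makes at most $K_1+K_2$ more errors than the procedure.

Before an abort, each batch name is already in use with conditional probability at most $M/n\le\delta$. Thus $K_1$, counted up to any abort, and $K_2$ are each dominated by a binomial variable with parameters $K$ and $\delta$. Each exceeds $2\delta K$ with probability at most $e^{-2\delta^2K}$. We conclude that
$$\Pr{}'[\mathcal E,\ \text{no abort}]\le4e^{-\delta^2K/2}.$$
Together with (1), (3) and (4), this gives $\Pr[\mathcal E]\le8e^{-\delta^2K/2}+e^{-T}\le9e^{-\delta^2K/2}$. ∎

*Proof of Theorem 2.* By conditioning on its internal randomness, we may assume that the procedure is deterministic. Choose an integer $K_0=K_0(\delta)$ such that
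$$2^s\cdot9e^{-\delta^2K_0(s+1)/2}\le\delta\qquad\text{for all }s\ge0,$$
and put $\epsilon=\gamma/(K_0+1)$. Let $K$ be the least multiple of $k$ that is at least $K_0(s+1)$. Then $K\le(K_0+1)(s+k)$.

Run the in-sample stage once, and run the out-of-sample stage separately on $K/k$ independent batches. The expected fraction of errors equals the risk. The combined procedure reads at most $m+Kq\le T$ vertices, and $K\le T$.

If the summary is replaced by a fixed string, Lemma 10 applies to the combined procedure. Take a union bound over the $2^s$ strings. With probability at least $1-\delta$, every string leads to an error fraction of at least $L(c,\delta)-5\delta$. In particular the actual summary does. The risk is therefore at least $L(c,\delta)-6\delta$. ∎

## Appendix B: Proof of Theorem 7

We compare the first-order gain from adding pins with the first-order gain from adding edges, uniformly in the depth of the tree. Comparing two derivatives in this way follows Aizenman and Grimmett (1991), and measuring the effect of pins by conditional variances follows Montanari (2008). An additional edge reveals much less than a pin, so the two gains cannot be compared vertex by vertex. We use the compactness of the kernel to charge the difference to the preceding generation.

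Let $\kappa_0=\min\kappa>0$ and $B=\max\{1,c_2/\kappa_0\}$. The set $\{\kappa(x,\cdot):x\in\operatorname{supp}F\}$ is compact in $L^2(F)$. By asymmetry there are orthonormal $e_1,\dots,e_d\in\mathcal A$ such that the projection $\Pi$ onto their span satisfies
$$\|(I-\Pi)\kappa(x,\cdot)\|^2\le\frac1{2B}\qquad\text{for all }x\in\operatorname{supp}F.\tag{5}$$

Each $t_\tau$ has an unbiased estimator on the tree. Sum $\prod_wg_w(Z_w)$ over the root-preserving embeddings of $\tau$ into $\mathcal T$. By the Mecke formula (Last and Penrose, 2017), the $\mathbb E_x$-expectation of this sum is $c^{e(\tau)}t_\tau(x)$, where $e(\tau)$ is the number of edges of $\tau$. Its second moment is bounded by comparison with a Poisson$(c_2)$ branching tree.

Hence there are constants $r,\Lambda\ge1$ and statistics $H_1^c,\dots,H_d^c$ of $\mathcal O_r(c,0)$ such that
$$\mathbb E_xH_j^c=e_j(x),\qquad\sum_j\mathbb E_x(H_j^c)^2\le\Lambda\tag{6}$$
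for all $x$ and all $c\in[c_1,c_2]$.

Fix $R>r$, $c\in[c_1,c_2]$ and $\delta\in[0,1/2]$. Write $\mathcal O=\mathcal O_R(c,\delta)$ and $\mu=\mathbb E[Y_o\mid\mathcal O]$. For $b\in\mathcal T_R$, put
$$\mu_b=\mathbb E[Y_o\mid\mathcal O,X_b],\qquad s_b^2=\mathbb E[(\mu_b-\mu)^2\mid\mathcal O],$$
$$u_b(x)=\mathbb E[(Y_o-\mu)\kappa(X_b,x)\mid\mathcal O],\qquad v_b(x)=\mathbb E[\kappa(X_b,x)\mid\mathcal O].$$
Finally, define
$$S_\ell=\mathbb E\sum_{|b|=\ell}s_b^2,\qquad J_\ell=\mathbb E\sum_{|b|=\ell}\|\Pi u_b\|^2,\qquad J=\sum_{\ell<R-r}J_\ell .$$
In what follows, the constants in $O(\cdot)$ may depend on $R$, but they are uniform in $c$ and $\delta$.

We first bound the gain from adding pins.

**Lemma 11.** *For $0<\epsilon\le1/2$,*
$$V_R(c,\delta+\epsilon)-V_R(c,\delta)\le2\epsilon\sum_{\ell=0}^RS_\ell+O(\epsilon^2).$$

*Proof.* Add a second, independent round of pins with probability $\epsilon/(1-\delta)\le2\epsilon$. Knowing the round in which a vertex was pinned does not change the posterior. The increase in $V_R$ is the expected squared change in the posterior mean. Given $\mathcal O$, the event that the second round pins exactly the vertex $b$ contributes at most $2\epsilon s_b^2$. The second round pins two or more vertices with probability at most $4\epsilon^2\,\mathbb E|\mathcal T_R|^2$. ∎

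Next we bound the gain from adding edges.

**Lemma 12.** *If $\epsilon>0$ and $c+\epsilon\le c_2$, then*
$$V_R(c+\epsilon,\delta)-V_R(c,\delta)\ge\epsilon J/\Lambda-O(\epsilon^2).$$

*Proof.* In the tree with parameter $c+\epsilon$, mark each edge as *extra* independently with probability $\epsilon/(c+\epsilon)$. Observing these marks does not change the posterior mean $\mu'$ of $Y_o$. After the extra edges are deleted, the component of the root is a tree with parameter $c$. We take $\mathcal O$ to be its observation.

Condition on this component, with its triples and pins. The subtrees attached by extra edges to its vertices $b$ form independent Poisson processes. Their root positions have intensity $\epsilon\kappa(X_b,x)F(dx)$, and each subtree has parameter $c+\epsilon$. Define
$$h=\frac1\Lambda\sum_{|b|<R-r}\ \sum_{\mathcal T'\text{ extra at }b}\ \sum_j\langle u_b,e_j\rangle\,H_j^{c+\epsilon}(\mathcal T').$$
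This is a function of the marked observation up to depth $R$.

By (6), the conditional mean of $h$ is
$$\frac\epsilon\Lambda\sum_{|b|<R-r}\langle\kappa(X_b,\cdot),\Pi u_b\rangle,$$
which is $O(\epsilon|\mathcal T_R|)$. By (6), the Cauchy–Schwarz inequality and $\kappa\le1$, its conditional variance is at most $(\epsilon/\Lambda)\sum_{|b|<R-r}\|\Pi u_b\|^2$. The definition of $u_b$ now gives
$$\mathbb E[(Y_o-\mu)h]=\epsilon J/\Lambda,\qquad\mathbb Eh^2\le\epsilon J/\Lambda+O(\epsilon^2).$$
The lemma follows from
$$V_R(c+\epsilon,\delta)-V_R(c,\delta)=\mathbb E(\mu'-\mu)^2\ge2\,\mathbb E[(\mu'-\mu)h]-\mathbb Eh^2=2\,\mathbb E[(Y_o-\mu)h]-\mathbb Eh^2.\quad∎$$

The next lemma relates the two gains, with a constant that does not depend on $R$.

**Lemma 13.** $\displaystyle\sum_{\ell=0}^RS_\ell\le2(r+1)B^r(1+BJ)$.

*Proof.* Let $\ell<R$. For a vertex $a$ of depth $\ell+1$, let $b$ be its parent, let $\mathcal T^{a}$ be the subtree rooted at $a$, and let $\mathcal T^{-a}$ be the rest of the tree. The Mecke formula for the children of generation $\ell$ states that
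$$\mathbb E\sum_{|a|=\ell+1}f(\mathcal T^{-a},b,\mathcal T^{a})=c\,\mathbb E\sum_{|b|=\ell}\int\kappa(X_b,x)\,\mathbb E'_xf(\mathcal T,b,\mathcal T')\,F(dx).\tag{7}$$
Here $\mathbb E'_x$ averages over an independent tree $\mathcal T'$ with root position $x$, and all trees carry their triples and pins.

Let $f_0$ be a bounded function of $b$, of the observations of the two pieces, and of the root position $x$ of the second piece. Since
$$\mathbb E[Y_o\kappa(X_b,x)\mid\mathcal O]=\mu v_b(x)+u_b(x),$$
the right side of (7) is the same for $f=Y_of_0$ as for $f=(\mu+u_b(x)/v_b(x))f_0$. This identifies the posterior mean given $\mathcal O$ and $X_a$:
$$\mu_a=\mu^{-a}+\frac{u_b^{-a}(X_a)}{v_b^{-a}(X_a)} .$$
The superscript $-a$ means that the function is evaluated at the observation of $\mathcal T^{-a}$.

The quantity $\mu^{-a}$ is determined by $\mathcal O$, so $s_a^2\le\mathbb E[(\mu_a-\mu^{-a})^2\mid\mathcal O]$. Applying (7) again and using $v_b\ge\kappa_0$, we get
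$$S_{\ell+1}\le c\,\mathbb E\sum_{|b|=\ell}\int\frac{u_b^2}{v_b}\,dF\le B\,\mathbb E\sum_{|b|=\ell}\|u_b\|^2.\tag{8}$$

Now $u_b=\mathbb E[(\mu_b-\mu)\kappa(X_b,\cdot)\mid\mathcal O]$. Hence $\|u_b\|\le s_b$, and by (5), $\|(I-\Pi)u_b\|^2\le s_b^2/(2B)$. Substituting these bounds into (8) gives
$$S_{\ell+1}\le BS_\ell\qquad\text{and}\qquad S_{\ell+1}\le BJ_\ell+\tfrac12S_\ell .$$
Sum the second inequality over $\ell<R-r$ and use $S_0\le1$. This yields $\sum_{\ell\le R-r}S_\ell\le2(1+BJ)$. By the first inequality, each of the remaining $r$ terms is at most $B^rS_{R-r}$. ∎

*Proof of Theorem 7.* Put $C=4(r+1)B^{r+1}\Lambda$, which does not depend on $R$. Lemmas 11, 12 and 13 give
$$V_R(c,\delta+\epsilon)\le V_R(c+C\epsilon,\delta)+C\epsilon+O(\epsilon^2)$$
whenever $c+C\epsilon\le c_2$, uniformly in $c$ and $\delta$.

Now let $c$ and $\delta>0$ be as in the theorem. Apply this inequality $j$ times with $\epsilon=\delta/j$, moving along the segment from $(c,\delta)$ to $(c+C\delta,0)$. We obtain
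$$V_R(c,\delta)\le V_R(c+C\delta,0)+C\delta+O(1/j).$$
Let $j\to\infty$ and then $R\to\infty$. ∎
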